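# ON SADDLE-POINT OPTIMALITY IN NONSMOOTH VECTOR FRACTIONAL CONTINUOUS-TIME PROGRAMMING: A COUNTEREXAMPLE AND AN ELEMENTARY PROOF OF THE CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector fractional continuous-time problems with convex numerators, concave denominators and convex phase constraints. A theorem of Jović asserts that, under an almost-everywhere Slater condition and a regularity condition, every properly efficient solution yields a saddle point with an essentially bounded multiplier. An affine example shows that boundedness can fail, so the theorem is false as printed. We give a short, self-contained proof of two corrected forms, neither of which needs the regularity condition. Under the original Slater condition, the conclusions hold with a measurable multiplier, the Lagrangian being allowed the value $+\infty$. If the Slater inequality is uniform in time, the original conclusion holds in full. The proof uses no separation theorem, theorem of the alternative or measurable selection theorem. It also gives a necessary and sufficient condition for a bounded multiplier to exist.

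2020 *Mathematics Subject Classification:* 90C29, 90C32, 90C46, 90C48.

*Key words and phrases:* continuous-time programming, proper efficiency, saddle points, Slater condition, measurable multipliers.

## 1. Introduction

In vector fractional continuous-time programming, several ratios of integrals are minimized over bounded trajectories that obey inequality constraints at almost every instant. For nonsmooth convex continuous-time problems, multiplier rules have been derived from the theorem of the alternative of Arutyunov, Zhukovskiy and Marinković [1]; see, e.g., [2, 3]. Jović [4] applied this method to the vector fractional problem. His main result, [4, Theorem 3.1], underlies the mixed-affine and strong duality statements of that paper. In the notation recalled below, it reads as follows.

> **(J)** If $\hat z(\cdot)$ is properly efficient, and the Slater condition (SQ) and the regularity condition (RC) hold, then there are $\hat\lambda\in\Lambda^+$ and a nonnegative $\hat v(\cdot)\in L_\infty(\Delta;\mathbb R^m)$ such that complementary slackness holds and $(\hat z(\cdot),\hat\lambda,\hat v(\cdot))$ is a saddle point of the Lagrange-type function.

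The argument in [4] quotes an equivalence with a nonfractional problem, applies [1] once for each objective, and combines the resulting multipliers.

Related problems have been treated by other methods. For strictly feasible convex stochastic programs, Rockafellar and Wets [5] work with multipliers in $L_\infty^*$ and their decomposition into integrable and singular parts. For smooth continuous-time problems, do Monte and de Oliveira [6] obtain bounded multipliers from a uniform rank condition and a uniform implicit function theorem. Asymptotic conditions that need no constraint qualification are given in [7].

### 1.1. Motivation

The constraints $-z(\tau)\le0$ and $-\tau z(\tau)\le 0$, imposed a.e. on $[0,1]$, admit the same trajectories, and $z\equiv1$ satisfies both strictly a.e. However, passing from the first to the second divides the multiplier by $\tau$. Strict feasibility almost everywhere therefore cannot control the size of a multiplier. Condition (RC) does not help, since it need only hold outside a large ball. This suggests constructing the multiplier at each instant first and estimating it afterwards.

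**Our contribution.** Statement (J) cannot be proved as printed: Example 3.1 satisfies all its hypotheses and has no bounded, or even integrable, multiplier. Under the standing assumptions of [4], and without (RC), we prove the following.

- Under (SQ), every assertion of (J) other than boundedness holds, with $\hat v(\cdot)$ measurable and the Lagrangian allowed the value $+\infty$ (Theorem 3.1).
- The multiplier obeys an explicit pointwise bound, which is attained in Example 3.1. When this bound is essentially bounded, in particular under a uniform Slater condition, the whole conclusion of (J) holds (Theorem 3.1).
- In general, the conclusion of (J) is equivalent to an exact penalty inequality (Theorem 3.2).

The proof applies one elementary lemma twice, first for the weights $\hat\lambda$ and then for $\hat v(\tau)$. The lemma expresses each multiplier as an infimum of quotients. In the second application the infimum can be taken over rational points, which makes measurability immediate.

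Several ingredients are classical. The existence assertion of Lemma 3.1 is Slater's multiplier rule [8], usually proved by separation as in [9]. Fixing one coefficient at a time is the idea of the Hahn–Banach extension step and of Fourier–Motzkin elimination. Basu, Martin and Ryan [10] prove Slater's theorem by elimination, and Bartl [11] proves the Farkas lemma by induction. Step 1 of our proof is a version of Geoffrion's scalarization [12], using Dinkelbach's parametrization [13] and the combination of a sum and a maximum familiar from [14]. Step 2 is the standard pasting argument for integral functionals; see [15]. Bounding multipliers at a Slater point, and relating them to exact penalties, are also standard devices. What we add is the counterexample, the corrected statements, and a proof in which one formula gives both existence and measurability.

Section 2 fixes the setting. Section 3 contains the proofs, the examples and the consequences for mixed affine models.

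## 2. Preliminaries

Let $\Delta=[0,T]$, $J=\{1,\dots,k\}$ and $I=\{1,\dots,m\}$. Vector inequalities, strict or not, are understood in every component, and a prime denotes transposition. Given $f,g\colon\Delta\times\mathbb R^n\to\mathbb R^k$ and $h\colon\Delta\times\mathbb R^n\to\mathbb R^m$, put
$$F_j(z)=\int_\Delta f_j(\tau,z(\tau))\,d\tau,\qquad G_j(z)=\int_\Delta g_j(\tau,z(\tau))\,d\tau,$$
$$\Omega_P=\{z\in L_\infty(\Delta;\mathbb R^n): h(\tau,z(\tau))\le0\ \text{a.e. in }\Delta\}.$$
The problem is
$$\min_{z\in\Omega_P}\ \left(\frac{F_1(z)}{G_1(z)},\dots,\frac{F_k(z)}{G_k(z)}\right).\tag{VFCTP}$$

We keep the standing assumptions of [4]. The functions $f,g,h$ are measurable in $\tau$ and essentially bounded, uniformly for the second argument in any bounded set. For a.e. $\tau$ they are continuous in the second argument, with $f_j(\tau,\cdot)$ and $h_i(\tau,\cdot)$ convex and $g_j(\tau,\cdot)$ concave. Finally, $F_j\ge0$ and $G_j>0$ on the convex set $\Omega_P$.

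For a fixed $\hat z\in\Omega_P$ we write
$$\hat w_j=\frac{F_j(\hat z)}{G_j(\hat z)},\qquad \phi_j=f_j-\hat w_jg_j,\qquad \Phi_j=F_j-\hat w_jG_j,\qquad r_j=\frac{F_j}{G_j}-\hat w_j=\frac{\Phi_j}{G_j}.$$
Since $\hat w_j\ge0$, the functions $\phi_j(\tau,\cdot)$ and $\Phi_j$ are convex. Moreover, $\Phi_j(\hat z)=0$.

**Definition 2.1** ([12]). The point $\hat z\in\Omega_P$ is *properly efficient* if there is $M>0$ such that, whenever $z\in\Omega_P$, $l\in J$ and $r_l(z)<0$, some $j\in J$ satisfies $r_j(z)>0$ and $-r_l(z)\le Mr_j(z)$.

This property implies efficiency, so it agrees with [4, Definition 2.2]. The multiplier sets are
$$\Lambda^+=\Big\{\lambda\in\mathbb R^k:\lambda>0,\ \sum_j\lambda_j=1\Big\},\qquad V=\{v\in L_\infty(\Delta;\mathbb R^m):v\ge0\ \text{a.e.}\}.$$

**Constraint qualification 1 (SQ).** There is $s\in L_\infty(\Delta;\mathbb R^n)$ whose margin
$$\sigma(\tau):=\min_{i\in I}\big(-h_i(\tau,s(\tau))\big)$$
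is positive a.e. in $\Delta$.

**Constraint qualification 2 (USQ).** Condition (SQ) holds with $\operatorname{ess\,inf}\sigma>0$.

Condition (SQ) is the one used in [4]. Condition (USQ) says that $-h(\cdot,s(\cdot))$ is an interior point of $V$, which is the usual meaning of Slater's condition in $L_\infty$.

## 3. Optimality conditions

The Lagrange-type function of [4] is
$$\mathcal L_{\hat w}(z,\lambda,v)=\lambda'\Phi(z)+\int_\Delta v(\tau)'h(\tau,z(\tau))\,d\tau .$$

**Definition 3.1.** A triple $(\hat z,\hat\lambda,\hat v)$ with $\hat\lambda\in\Lambda^+$ and $\hat v\in V$ is a *Karush–Kuhn–Tucker saddle point* (KKTSP) if
$$\mathcal L_{\hat w}(\hat z,\hat\lambda,v)\le\mathcal L_{\hat w}(\hat z,\hat\lambda,\hat v)\le\mathcal L_{\hat w}(z,\hat\lambda,\hat v)\qquad\forall z\in L_\infty(\Delta;\mathbb R^n),\ \forall v\in V.\tag{3.1}$$

All our multipliers come from the next lemma. It takes each multiplier in turn as large as possible, subject to the Lagrangian remaining nonnegative on the strictly feasible set.

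**Lemma 3.1.** *Let $p_0,q_1,\dots,q_m$ be real convex functions on a convex subset $C$ of a real vector space. Suppose that $S=\{y\in C:q_i(y)<0\text{ for all }i\}$ is nonempty and that $p_0\ge0$ on $S$. Define successively*
$$u_i=\inf_{y\in S}\frac{p_{i-1}(y)}{|q_i(y)|},\qquad p_i=p_{i-1}+u_iq_i,\qquad i=1,\dots,m.\tag{3.2}$$
*Then $0\le u_i<\infty$, and $p_m=p_0+\sum_iu_iq_i\ge0$ on all of $C$.*

*Proof.* By induction, $0\le u_i<\infty$ and $0\le p_i\le p_{i-1}$ on $S$. In particular, $p_m$ is convex.

Fix $x\in C$ and $a>\max\{0,q_1(x),\dots,q_m(x)\}$. Given $\varepsilon>0$, the definition of $u_i$ provides $y_i\in S$ with
$$p_m(y_i)\le p_i(y_i)\le\varepsilon|q_i(y_i)|.$$
Put $t_i=a/|q_i(y_i)|$, $N=1+\sum_it_i$ and $y=(x+\sum_it_iy_i)/N\in C$. By convexity, and because every $q_i(y_l)$ is negative,
$$Nq_i(y)\le q_i(x)+t_iq_i(y_i)=q_i(x)-a<0\qquad\text{for all } i.$$
Hence $y\in S$, and
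$$0\le Np_m(y)\le p_m(x)+\sum_it_ip_m(y_i)\le p_m(x)+ma\varepsilon .$$
Letting $\varepsilon\downarrow0$ gives $p_m(x)\ge0$. $\square$

**Theorem 3.1.** *Let $\hat z$ be a properly efficient solution of* (VFCTP), *and let $s$ satisfy* (SQ). *Then there are $\hat\lambda\in\Lambda^+$ and a measurable $\hat v\colon\Delta\to[0,\infty)^m$ such that, for a.e. $\tau\in\Delta$,*

1. $\hat v(\tau)'h(\tau,\hat z(\tau))=0$;
2. $\hat\lambda'\phi(\tau,x)+\hat v(\tau)'h(\tau,x)\ge\hat\lambda'\phi(\tau,\hat z(\tau))$ *for all $x\in\mathbb R^n$;*
3. $\displaystyle\sum_{i\in I}\hat v_i(\tau)\le B(\tau):=\frac{\max_{j\in J}\big[\phi_j(\tau,s(\tau))-\phi_j(\tau,\hat z(\tau))\big]}{\sigma(\tau)}$.

*The inequalities* (3.1) *hold, their last term being well defined in $(-\infty,+\infty]$.*

*If $B$ is essentially bounded, in particular if $s$ satisfies* (USQ), *then $\hat v\in V$ and $(\hat z,\hat\lambda,\hat v)$ is a KKTSP.*

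*Proof.* **Step 1 (The weights).** Proper efficiency gives
$$r_l(z)+M\max_jr_j(z)\ge0\qquad(z\in\Omega_P,\ l\in J),\tag{3.3}$$
the case $r_l(z)\ge0$ being trivial. For $z\in\Omega_P$ and $0<\theta\le1$, let $z_\theta=\hat z+\theta(z-\hat z)\in\Omega_P$. Convexity gives $r_j(z_\theta)\le\theta\,\Phi_j(z)/G_j(z_\theta)$, and dominated convergence gives $G_j(z_\theta)\to G_j(\hat z)$ as $\theta\downarrow0$. Apply (3.3) to $z_\theta$, insert these upper bounds, divide by $\theta$, let $\theta\downarrow0$ and sum over $l$. For the convex functions $\Psi_j=\Phi_j/G_j(\hat z)$, this yields
$$\sum_j\Psi_j(z)+kM\max_j\Psi_j(z)\ge0\qquad(z\in\Omega_P).$$

Lemma 3.1 therefore applies on $C=\Omega_P\times\mathbb R$ to
$$p_0(z,t)=\sum_j\Psi_j(z)+kMt,\qquad q_j(z,t)=\Psi_j(z)-t\quad(j\in J),$$
where $(\hat z,1)\in S$. At $t=0$ its conclusion reads $\sum_j(1+u_j)\Psi_j\ge0$ on $\Omega_P$. Taking $\hat\lambda\in\Lambda^+$ with $\hat\lambda_j$ proportional to $(1+u_j)/G_j(\hat z)$, we obtain
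$$\hat\lambda'\Phi(z)\ge0\qquad(z\in\Omega_P).\tag{3.4}$$

**Step 2 (Passing to a fixed time).** Put
$$p(\tau,x)=\hat\lambda'\big(\phi(\tau,x)-\phi(\tau,\hat z(\tau))\big),\qquad S(\tau)=\{x\in\mathbb R^n:h(\tau,x)<0\}.$$
Then $p(\tau,\hat z(\tau))=0$ and $\int_\Delta p(\tau,z(\tau))\,d\tau=\hat\lambda'\Phi(z)$. For each $y\in\mathbb Q^n$, the measurable set
$$E_y=\{\tau:y\in S(\tau),\ p(\tau,y)<0\}$$
is null. Otherwise the feasible trajectory equal to $y$ on $E_y$ and to $\hat z$ elsewhere would violate (3.4). Discard these countably many null sets. Since $S(\tau)$ is open and $p(\tau,\cdot)$ is continuous, we conclude that $p(\tau,\cdot)\ge0$ on $S(\tau)$ for a.e. $\tau$.

**Step 3 (The multiplier).** For a.e. $\tau$ we have $s(\tau)\in S(\tau)$, so Lemma 3.1 applies on $\mathbb R^n$ to $p_0=p(\tau,\cdot)$ and $q_i=h_i(\tau,\cdot)$. It gives (2) with
$$\hat v_i(\tau)=\inf_{y\in S(\tau)\cap\mathbb Q^n}\frac{p(\tau,y)+\sum_{l<i}\hat v_l(\tau)h_l(\tau,y)}{|h_i(\tau,y)|},\tag{3.5}$$
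where continuity on the open set $S(\tau)$ permits the restriction to rational points. Set $\hat v=0$ on the exceptional null set. If the quotient is read as $+\infty$ when $y\notin S(\tau)$, then, by induction on $i$, (3.5) is a countable infimum of measurable functions of $\tau$. Thus $\hat v$ is measurable.

Taking $x=\hat z(\tau)$ in (2) gives $\hat v(\tau)'h(\tau,\hat z(\tau))\ge0$, and feasibility turns this into (1). Taking $x=s(\tau)$ gives
$$\sigma(\tau)\sum_i\hat v_i(\tau)\le p(\tau,s(\tau)),\tag{3.6}$$
which implies (3).

For $z\in L_\infty(\Delta;\mathbb R^n)$, inequality (2) bounds $\hat v(\tau)'h(\tau,z(\tau))$ below by the essentially bounded function $-p(\tau,z(\tau))$. We may therefore integrate, and for every $v\in V$ we get
$$\mathcal L_{\hat w}(z,\hat\lambda,\hat v)\ge0=\mathcal L_{\hat w}(\hat z,\hat\lambda,\hat v)\ge\mathcal L_{\hat w}(\hat z,\hat\lambda,v).$$
The last assertion follows from (3), since the numerator of $B$ is essentially bounded. $\square$

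The same argument identifies every case in which the conclusion of (J) is true. Write $h^+=\max\{0,h_1,\dots,h_m\}$.

**Theorem 3.2.** *Let $\hat z\in\Omega_P$ and $\hat\lambda\in\Lambda^+$. There is $\hat v\in V$ such that $(\hat z,\hat\lambda,\hat v)$ is a KKTSP satisfying condition* (1) *of Theorem 3.1 if and only if, for some $K\ge0$,*
$$\hat\lambda'\Phi(z)+K\int_\Delta h^+(\tau,z(\tau))\,d\tau\ge0\qquad\forall z\in L_\infty(\Delta;\mathbb R^n).\tag{3.7}$$

*Proof.* For such a KKTSP we have $\mathcal L_{\hat w}(z,\hat\lambda,\hat v)\ge0$ and $\hat v'h\le Kh^+$, where $K=\|\sum_i\hat v_i\|_\infty$. This gives (3.7).

Conversely, assume (3.7) and define $p$ as in Step 2. In the variables $(x,\xi)\in\mathbb R^{n+1}$, consider the integrand $p(\tau,x)+K\xi$ with the constraints $-\xi\le0$ and $h_i(\tau,x)-\xi\le0$, $i\in I$. The integrand vanishes along the feasible trajectory $(\hat z,0)$, and by (3.7) its integral along every feasible trajectory is nonnegative. The trajectory $(\hat z,1)$ has Slater margin $1$. Steps 2 and 3 thus apply to these data. They give measurable $\hat v_0,\hat v_1,\dots,\hat v_m\ge0$ such that, for a.e. $\tau$,
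$$p(\tau,x)+K\xi-\hat v_0(\tau)\xi+\sum_{i\in I}\hat v_i(\tau)\big(h_i(\tau,x)-\xi\big)\ge0\qquad\forall(x,\xi)\in\mathbb R^{n+1}.$$
At $(x,\xi)=(\hat z(\tau),1)$ this shows that $\sum_{i\in I}\hat v_i\le K$. At $\xi=0$ it is (2), from which (1) and (3.1) follow as before. $\square$

To test (J), we recall its remaining hypothesis. For a fixed $l\in J$, let $\{\chi_\nu(\tau,x)\}$ be the family consisting of
$$\int_\Delta\phi_l(t,x)\,dt,\qquad\int_\Delta\big(\phi_l(t,x)+M\phi_j(t,x)\big)\,dt\quad(j\ne l),\qquad h_i(\tau,x)\quad(i\in I).$$

**Definition 3.2** ([4, Definition 3.2]). Condition (RC) requires $\bar z\in L_\infty(\Delta;\mathbb R^n)$, $R\ge0$ and $\alpha>0$ with the following property. For a.e. $\tau$ and every $x$ with $\|x-\bar z(\tau)\|\ge R$, there is a unit vector $e$ such that $\langle x^*,e\rangle\ge\alpha$ whenever $x^*\in\partial_x\chi_\nu(\tau,x)$ and the index $\nu$ maximizes $\chi_\nu(\tau,x)$.

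**Example 3.1 (Statement (J) is false).** Let $\Delta=[0,1]$, $n=1$ and $k=m=2$. Let $\delta$ be measurable with $0<\delta\le1$ a.e., and set
$$f_1=f_2=1+x,\qquad g_1=g_2=1,\qquad h_1=-\delta(\tau)x,\qquad h_2=-2x-1.$$
Then $\Omega_P=\{z:z\ge0\text{ a.e.}\}$, and the standing assumptions hold. The trajectory $\hat z=0$ minimizes both objectives, so it is properly efficient with any $M>0$. We have $\hat w=(1,1)$ and $\phi_1=\phi_2=x$. Condition (SQ) holds with $s\equiv1$, for which $\sigma=\delta$ and $B=1/\delta$.

For either choice of $l$, the functions $\chi_\nu$ are
$$x,\qquad(1+M)x,\qquad-\delta(\tau)x,\qquad-2x-1 .$$
For $x\ge2$ only the second is maximal, and its slope is $1+M$. For $x\le-2$ only the fourth is maximal, and its slope is $-2$. Hence (RC) holds with $\bar z=0$, $R=2$, $\alpha=1$ and $e=\operatorname{sign}x$.

Suppose that $\hat\lambda\in\Lambda^+$ and a measurable $\hat v\ge0$ satisfy complementary slackness and (3.1). Since $h(\tau,0)=(0,-1)$, we have $\hat v_2=0$ a.e. The right inequality in (3.1) becomes
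$$\int_0^1\big(1-\delta(\tau)\hat v_1(\tau)\big)z(\tau)\,d\tau\ge0\qquad\forall z\in L_\infty(\Delta;\mathbb R).$$
The choice $z=-\operatorname{sign}(1-\delta\hat v_1)$ forces $\hat v_1=1/\delta$ a.e. For $\delta(\tau)=\tau$, this function is not integrable, which disproves (J).

For every $\delta$, equality holds in estimate (3). In this family, a bounded multiplier exists exactly when the Slater margin is essentially bounded away from zero.

**Remark 3.1.** The proof in [4] breaks down in the passage to its inequality (3.4). There $\chi_l(\tau,z(\tau))=\int_\Delta\phi_l(t,z(\tau))\,dt$ is replaced by $\int_\Delta\phi_l(t,z(t))\,dt$. In Example 3.1 the pointwise inequality $\delta(\tau)x+h_1(\tau,x)\ge0$ does hold with bounded coefficients. The coefficient of the objective depends on time, however, and dividing by it destroys boundedness when $\delta(\tau)=\tau$.

**Example 3.2 (Bounded multipliers without (USQ)).** In [4, Examples 3.2–3.4], $\Delta=[0,1]$ and the constraints are $x_1-\tau/2\le0$ and $\|x\|^2-\tau^2/16\le0$, so (USQ) fails. For $s=0$ we have $\sigma(\tau)=\tau^2/16$, and the objectives there satisfy $\phi_j(\tau,0)-\phi_j(\tau,\hat z(\tau))=\tau^2/8$. Thus $B=2$ a.e., and Theorem 3.1 gives the full conclusion of (J) in all three examples.

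### 3.1. Consequences for mixed affine models

Suppose that all $f_j$ and $g_j$, and the $h_i$ with $i$ in a subset $I_A\subseteq I$, are affine in $x$. Denote the corresponding gradients by $\nabla\phi_j(\tau)$ and $\nabla h_i(\tau)$. Condition (SD) of [4] asks for $d\in L_\infty(\Delta;\mathbb R^n)$ such that, a.e.,
$$\langle\nabla\phi_j(\tau),d(\tau)\rangle<0\quad(j\in J),\qquad\langle\nabla h_i(\tau),d(\tau)\rangle\le0\quad(i\in I_A).$$
The stationarity and nontriviality assertions of [4, Theorems 3.7 and 3.6] carry over to the multipliers constructed above.

**Corollary 3.1.** *In this setting, under the hypotheses of Theorem 3.1, its multipliers have the following properties.*

(a) *If $I_A=I$, then $\sum_j\hat\lambda_j\nabla\phi_j(\tau)+\sum_i\hat v_i(\tau)\nabla h_i(\tau)=0$ a.e.*

(b) *If* (SD) *holds, then for a.e. $\tau$ there is $i\notin I_A$ with $\hat v_i(\tau)>0$.*

*Proof.* Suppose that (2) holds at $\tau$ and that $\hat v_i(\tau)=0$ for all $i\notin I_A$. The left side of (2) is then affine in $x$ and bounded below, so its gradient vanishes. This proves (a). Under (SD), that gradient has a negative inner product with $d(\tau)$ outside a null set, so such $\tau$ form a null set. This proves (b). $\square$

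## 4. Conclusion

Under the standing assumptions of Section 2, the position of the necessary saddle-point condition of [4] is as follows.

- Conditions (SQ) and (RC) do not guarantee a bounded multiplier, even for affine data.
- At a properly efficient solution, (SQ) alone gives positive weights, the measurable multiplier (3.5), complementary slackness and the saddle-point inequalities, with an extended-valued Lagrangian.
- The original conclusion holds under (USQ), and in general it holds exactly when (3.7) does for some $\hat\lambda\in\Lambda^+$ and $K\ge0$. Condition (RC) is not needed for either statement.

We have not addressed the sufficiency theorem, the solvability condition (SC) or the vector dual problem of [4].
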